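# THE SMALLEST DISCREPANCY OVER LOWER LAYERS AND A RELATED QUADRATURE PROBLEM

Claude

*Autonomous unpublished manuscript*

Let $\mu$ have a continuous, strictly positive density on $[0,1]^\beta$, $\beta\ge2$. Let $d_n$ be the smallest discrepancy over lower layers between $\mu$ and the empirical measure of $n$ freely chosen points, and let $w_n$ be the same quantity when the weights are also free. It is shown that $n^{1/\beta}d_n$ and $n^{1/\beta}w_n$ converge. Each limit is a variational functional of the density times a constant depending only on $\beta$. The constants are found exactly for $\beta=2$, and within a factor $1+O(1/\beta)$ in general. For the uniform distribution on the square the limits are $5\sqrt3/9$ and $5/12^{3/4}$. For the uniform distribution on the cube, asymptotically optimal weighted points are spread according to the Gaussian copula with correlations $-1/\beta$. For $\beta=2$, no deterministic sequential rule integrates nondecreasing $[0,1]$-valued functions with a worst-case error asymptotically smaller than $w_n$.

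*AMS 2020 subject classifications.* Primary 11K38; secondary 65D32, 60E15.

*Key words and phrases.* Discrepancy, lower layers, monotone functions, optimal quadrature, Gaussian copula.

## 1. Introduction.

Let $\mu$ be a probability on $R^\beta$, and let $\mathscr L$ be the collection of lower layers, that is, the Borel sets which are closed downward in the coordinatewise order. By a *design* with nodes $t_1,\dots,t_n$ we mean a probability $\nu=\sum_{k\le n}p_k\delta_{t_k}$. Its discrepancy is
$$D(\nu,\mu)=\sup_{L\in\mathscr L}|\nu(L)-\mu(L)|.$$
Let $w_n(\mu)$ be the infimum of $D(\nu,\mu)$ over designs with $n$ nodes, and let $d_n(\mu)$ be the infimum over those with equal weights $p_k=1/n$. If $\mathscr M$ denotes the Borel functions $F:R^\beta\to[0,1]$ which are nondecreasing in each variable, then integration over level sets gives
$$D(\nu,\mu)=\sup_{F\in\mathscr M}\Big|\int F\,d\nu-\int F\,d\mu\Big|.\tag{1}$$
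So the discrepancy is also the worst-case error of a quadrature rule.

Extending work of Blum (1955), Dehardt (1971) and Steele (1978), Wright (1981) characterized the $\mu$ for which the discrepancy of an i.i.d. sample tends to zero almost surely. His condition is that no marginal of $\mu$, including $\mu$ itself, has a continuous part which charges a Borel antichain. We ask how much is gained when the points are chosen instead of sampled.

As far as convergence is concerned, nothing is gained. Suppose the continuous part of a marginal gives mass $a>0$ to an antichain. Given a design, take a compact subset $B$ of the antichain which has mass at least $a/2$ and misses the projected nodes. If $L$ is the lower layer generated by $B$, then $L\setminus B$ is also a lower layer, and the design gives the same mass to the cylinders over these two sets. Hence $w_n\ge a/4$. Wright's condition is therefore equivalent to $d_n\to0$ and to $w_n\to0$.

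The question is thus one of size. For uniform samples in the cube, the discrepancy has order $n^{-1/\beta}$ when $\beta\ge3$ (see Dudley (1982)) and order $n^{-1/2}(\log n)^{3/4}$ when $\beta=2$ (see Rhee and Talagrand (1988) and Leighton and Shor (1989)). For chosen points, Kiefer (1957) solved the quadrature problem for monotone functions of one variable. Papageorgiou (1993) showed that for Lebesgue measure in several variables the optimal error has order $n^{-1/\beta}$, whether or not the nodes are chosen sequentially, leaving a constant factor between the bounds. Hinrichs, Novak and Woźniakowski (2011) showed that a fixed small error requires exponentially many nodes in $\beta$. We know of no earlier determination of the asymptotic constant, or proof that it exists, for any $\beta\ge2$.

For continuous, strictly positive densities on the cube, we prove that $n^{1/\beta}d_n$ and $n^{1/\beta}w_n$ converge, and we find how the limits depend on the density. In the plane we evaluate the remaining constant and show that deterministic sequential rules do not improve it. For the uniform distribution the two variational problems are solved in every dimension.

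Several ideas are borrowed. The form of the result follows the theorems of Zador and Fejes Tóth on quantization (see Graf and Luschgy (2000)), although here one design must serve all integrands at once. The lower bound uses the blow-up method of Fonseca and Müller (1992), with a boundary correction in the spirit of the screening of Sandier and Serfaty (2012). The L-shaped tile which turns out to be optimal in the plane occurs in a lattice problem of Wong and Coppersmith (1974), and decompositions into staircases are used for coverings by triangles in Sriamorn (2015). The functional $J$ below is related to that of Deuschel and Zeitouni (1995). The Gaussian coordinates in Theorem 3 were used by Elvey Price and Park (2026) to find the shape of a sample conditioned to be an antichain.

## 2. Results.

Let $I=[0,1]^\beta$, let $\mathbf 0$ and $\mathbf 1$ be its least and greatest points, and let $\lambda$ be the uniform distribution on $I$. From now on we assume that
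$$\beta\ge2\text{ and }\mu\text{ has a density }f\text{ on }I\text{ which is continuous and strictly positive.}\tag{2}$$
The nearest-point map onto $I$ preserves order. So we take all nodes in $I$, and we use this map to extend nondecreasing functions from $I$ to $R^\beta$. Boxes have sides parallel to the axes, and $|Q|$ denotes volume.

Let $\mathscr S$ consist of the $F\in\mathscr M$ which are $C^1$ in the open cube, with strictly positive partial derivatives there. Write $\Pi F=\prod_i\partial_iF$ and set
$$J(\mu)=\sup_{F\in\mathscr S}\int_I(f^{\beta-1}\Pi F)^{1/\beta}dx,\qquad K(\mu)=\sup_{F\in\mathscr S}\Big(\int_I(f^{\beta}\Pi F)^{1/(\beta+1)}dx\Big)^{1+1/\beta}.$$
Both are finite, since $\int_I\partial_iF\,dx\le1$. By Hölder's inequality, for integrable $g$ which is positive a.e.,
$$\Big(\int_I(f^{\beta}\Pi F)^{1/(\beta+1)}\Big)^{1+1/\beta}\le\Big(\int_Ig\Big)^{1/\beta}\int_If\,(\Pi F/g)^{1/\beta},\tag{3}$$
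with equality exactly when $g$ is proportional to $(f^\beta\Pi F)^{1/(\beta+1)}$.

If $I$ is partitioned into boxes $Q$ with sides at most $h$, then for $F\in\mathscr M$,
$$\sum_Q|Q|\operatorname{osc}_QF\le\int_I\big(F(x+h\mathbf 1)-F(x-h\mathbf 1)\big)dx\le2\beta h.\tag{4}$$
This holds in dimension one as well. Applied to a fine grid, it yields a familiar fact.

(U) *If finite measures on a cube converge weakly to a measure with bounded density, then the integrals of nondecreasing $[0,1]$-valued Borel functions converge uniformly.*

The following example shows where the planar constant comes from.

**EXAMPLE.** Let $\beta=2$, let $q$ be a multiple of 3, and let $n=q^2/3$. Let $\nu$ give equal weights to the points
$$\big((i+\tfrac12)/q,\ (j+\tfrac12)/q\big),\qquad0\le i,j<q,\quad i\equiv j\pmod3.$$
Let $C$ be the union of the three squares of side $1/q$ with least corners $(0,0)$, $(1/q,0)$ and $(0,1/q)$. The translates of $C$ by the nodes tile the square modulo 1. Spreading the mass of each node over its tile therefore turns $\nu$ into $\lambda$. All mass moves upward in the order, except what wraps around. In each coordinate the amount which wraps is $(q/3)(2+\frac12)q^{-2}=5/(6q)$. The same reasoning applies to $-C$, so by (1),
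$$D(\nu,\lambda)\le\frac5{3q}=\frac{5\sqrt3}9\,n^{-1/2}.$$

**THEOREM 1.** *There are constants $0<\gamma_\beta^*\le\gamma_\beta<\infty$, depending only on $\beta$, such that for every $\mu$ satisfying (2),*
$$n^{1/\beta}d_n(\mu)\to\gamma_\beta J(\mu)\qquad\text{and}\qquad n^{1/\beta}w_n(\mu)\to\gamma^*_\beta K(\mu).$$

**PROOF.** We first define the constants. For $F\in\mathscr M$, let $F_i(t)$ be the integral of $F$ over $\{x:x_i=t,\ 0\le x_k\le1\text{ for }k\ne i\}$, and let $\Delta_iF=F_i(1)-F_i(0)$. Call $c\in[0,\infty)^\beta$ *attainable* if there are designs $\nu_j$ on $I$ with $M_j\to\infty$ nodes, and numbers $\delta_j\to0$, such that
$$\Big|\int F\,d(\nu_j-\lambda)\Big|\le M_j^{-1/\beta}\Big(\sum_ic_i\Delta_iF+\delta_j\Big)\qquad\text{for all }F\in\mathscr M.\tag{5}$$
Put $\bar c=(\prod c_i)^{1/\beta}$. Let $\gamma_\beta^*$ be the infimum of $\beta\bar c$ over attainable $c$, and let $\gamma_\beta$ be the infimum over those $c$ attainable with equal weights. Increasing $c$ preserves (5), so both infima may be restricted to strictly positive $c$. They are positive and finite by Theorem 2, whose proof uses from the present one only this definition and Lemma 1.

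A *flow* is a finite measure $\Gamma$ on the pairs $(x,y)$ with $x\le y$. We regard each pair as a segment, and define a vector measure $V_\Gamma$ with nonnegative components by
$$\int u\cdot dV_\Gamma=\int\!\!\int_0^1u(x+s(y-x))\cdot(y-x)\,ds\,d\Gamma.$$
Thus $\int\nabla h\cdot dV_\Gamma=\int(h(y)-h(x))\,d\Gamma$. The first lemma cuts designs satisfying (5) out of a pair of flows. Let $U=(-1,2)^\beta$.

**LEMMA 1.** *Let $\epsilon\to0$ along a sequence. For each $\epsilon$, let $\nu$ be a finite sum of weighted nodes in $R^\beta$, let $m$ be a measure, and let $\Gamma^\pm$ be flows. Suppose that, for constants $f_0>0$, $g\ge0$ and $v\in[0,\infty)^\beta$:*

*(a) on $U$, the first and second marginals of $\Gamma^+$ are $\nu$ and $m$, and those of $\Gamma^-$ are $m$ and $\nu$;*

*(b) on $I$, the measure $m$ has a density uniformly within $o(\epsilon)$ of a constant $f_\epsilon$, and $f_\epsilon\to f_0$;*

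*(c) $(V_{\Gamma^+}+V_{\Gamma^-})/(2\epsilon)\to v\,dx$ vaguely on $U$;*

*(d) $\nu$ has at most $(g+o(1))\epsilon^{-\beta}$ nodes in $I$.*

*Then $g^{1/\beta}v/f_0$ is attainable. It is attainable with equal weights if every node of $\nu$ has weight $\epsilon^\beta$.*

**PROOF.** Fix $i$ and $t\in\{0,1\}$. Restrict $\Gamma^++\Gamma^-$ to the segments with $x_i\le t<y_i$, and let $\tau$ be its image under the map sending a segment to its point on the hyperplane $z_i=t$. For $h\in C_c^1(U)$, integrate $\nabla h$ along the part of each segment lying in $\{z_i>t\}$. The contributions of the original endpoints cancel by (a), which leaves
$$\int h\,d\tau=-\int_{\{z_i>t\}}\nabla h\cdot d(V_{\Gamma^+}+V_{\Gamma^-}).$$
By (c), $\tau/\epsilon$ converges vaguely on $U$ to $2v_i$ times surface measure on the hyperplane.

Let $Q=(0,1]^\beta$. For a segment meeting $Q$, let $x'\le y'$ be the endpoints of the closure of its intersection with $Q$. Let $\alpha^\pm$ be the image under $x'$ of $\Gamma^\pm$ restricted to such segments with $x\notin Q$. Define $\omega^\pm$ in the same way from $y'$ and the segments with $y\notin Q$. Write $\preceq$ for inequality of the integrals of all $F\in\mathscr M$. Since $F(x')\le F(y')$,
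$$\nu|_Q+\alpha^+\preceq m|_Q+\omega^+,\qquad m|_Q+\alpha^-\preceq\nu|_Q+\omega^-.$$
Consequently
$$m|_Q+\alpha^++\alpha^-\ \preceq\ \nu|_Q+\alpha^++\omega^-\ \preceq\ m|_Q+\omega^++\omega^-.\tag{6}$$

The measure $\alpha^++\alpha^-$ is carried by the faces $z_i=0$ of $I$, and $\omega^++\omega^-$ by the faces $z_i=1$. In the relative interior of each such face they agree with the corresponding $\tau$. On the relative boundaries they are dominated by the sum of the measures $\tau$, and so have mass $o(\epsilon)$.

Along a subsequence, therefore, $(\alpha^++\omega^-)/\epsilon$ converges on each face to a measure with bounded density. Since $\epsilon^{\beta-1}\to0$, we can place $O(\epsilon^{1-\beta})$ nodes of weight $\epsilon^\beta$ on the faces so that their sum $\theta$, divided by $\epsilon$, has the same limit on each face. Put $\nu'=(\nu|_Q+\theta)/f_\epsilon$ and $b_i=\epsilon v_i/f_\epsilon$. Using (b) in (6), and (U) on each face, we obtain uniformly over $\mathscr M$
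$$2\sum b_iF_i(0)-o(\epsilon)\le\int F\,d\nu'-\int_IF\,dx\le2\sum b_iF_i(1)+o(\epsilon).$$
For $B=\prod[-b_i,1+b_i]$, monotonicity gives
$$\sum b_i\big(F_i(-b_i)+F_i(1)\big)\le\int_{B\setminus I}F\,dx\le\sum b_i\big(F_i(0)+F_i(1+b_i)\big)+O(\epsilon^2).$$
Subtracting, and using monotonicity again,
$$\Big|\int F\,d\nu'-\int_BF\,dx\Big|\le\sum b_i\big(F_i(1+b_i)-F_i(-b_i)\big)+o(\epsilon).$$

Taking $F\equiv1$ shows that $\nu'$ has mass $|B|+o(\epsilon)$. Normalize $\nu'$ and map $B$ affinely onto $I$. The resulting design has error at most $\epsilon\sum(v_i/f_0)\Delta_iF+o(\epsilon)$, uniformly over $\mathscr M$. Its number $M$ of nodes tends to infinity, because the designs converge to $\lambda$. By (d), $\epsilon\le(g+o(1))^{1/\beta}M^{-1/\beta}$. This gives (5), with equal weights in the case stated. ∎

For a design $\nu_n$ with nodes $t_1,\dots,t_n$, call $\rho_n=n^{-1}\sum\delta_{t_k}$ its *node distribution*.

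**LEMMA 2.** *Suppose that along a subsequence $n^{1/\beta}D(\nu_n,\mu)\to A<\infty$ and $\rho_n\to\rho$ weakly. Let $g$ be the density of the absolutely continuous part of $\rho$. Then $g>0$ a.e., and*
$$A\ge\gamma\int_If\,(\Pi F/g)^{1/\beta}dx\qquad\text{for all }F\in\mathscr S,$$
*where $\gamma=\gamma_\beta^*$. If the weights are equal, this holds with $\gamma=\gamma_\beta$.*

**PROOF.** By the theorem of Strassen (1965), two measures on $I$ of equal finite mass which are ordered by $\preceq$ are the marginals of a flow. With $D=D(\nu_n,\mu)$, we have
$$\nu_n+D\delta_{\mathbf 0}\preceq\mu+D\delta_{\mathbf 1},\qquad\mu+D\delta_{\mathbf 0}\preceq\nu_n+D\delta_{\mathbf 1}.$$
Let $\Gamma_n^+$ and $\Gamma_n^-$ be corresponding flows, and let $V_n=n^{1/\beta}(V_{\Gamma_n^+}+V_{\Gamma_n^-})/2$. Then
$$\int\nabla h\cdot dV_n=n^{1/\beta}D\,\big(h(\mathbf 1)-h(\mathbf 0)\big),\qquad h\in C^1(I).$$
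In particular the components of $V_n$ have bounded mass, so we may assume $V_n\to V$ weakly. Let $v$ be the density of the absolutely continuous part of $V$. Take $h(x)=F(\delta\mathbf 1+(1-2\delta)x)$ and let $n\to\infty$, then $\delta\to0$. Fatou's lemma gives $\int v\cdot\nabla F\le A$. By the inequality of the arithmetic and geometric means, it now suffices to prove
$$g\prod_iv_i\ge(\gamma f/\beta)^\beta\quad\text{a.e.}\tag{7}$$

Suppose (7) fails at an interior point $x_0$ where $\rho$ and $V$ have derivatives $g(x_0)$ and $v(x_0)$. Choose $a_0>g(x_0)$ and $a_i>v_i(x_0)$ with $\prod_{i=0}^\beta a_i<(\gamma f(x_0)/\beta)^\beta$, and put
$$\zeta_n=\rho_n/a_0+\sum_iV_{n,i}/a_i.$$
Every sufficiently small closed cube $Q$ centered at $x_0$ satisfies $\zeta_n(Q)\le(\beta+1)|Q|$ for large $n$.

Choose powers of two $r_n\to0$ with $r_nn^{1/\beta}\to\infty$ so slowly that the oscillation of $f$ on cubes of side $r_n$ is $o(1/(r_nn^{1/\beta}))$. Let $Q$ shrink slowly through dyadic side lengths, and subdivide it. This yields open cubes $Q_n$ of side $r_n$, tending to $x_0$, with $\zeta_n(Q_n)\le(\beta+1)|Q_n|$.

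To *magnify* a measure at a cube, map that cube onto the unit cube by a translation and dilation, and divide the image measure by the volume of the original cube. Along a subsequence, the magnifications of $\rho_n$ and $V_n$ at $Q_n$ converge vaguely in the open unit cube, say to $\rho'$ and $V'$. The densities $g'$ and $v'$ of their absolutely continuous parts satisfy
$$g'/a_0+\sum v_i'/a_i\le\beta+1$$
on a set of positive measure. By the differentiation theorem, this set contains a point $z$ such that the magnifications of $\rho'$ and $V'$ at cubes centered at $z$ and shrinking to it converge vaguely to $g'(z)dx$ and $v'(z)dx$. The inequality of the means gives $g'(z)\prod v_i'(z)\le\prod_{i=0}^\beta a_i$.

A diagonal choice now gives cubes $Q_n'$ of side $r_n'$, whose concentric triples lie in $Q_n$, with two properties. First, $\epsilon=1/(r_n'n^{1/\beta})\to0$. Second, the magnifications of $\rho_n$ and $V_n$ at $Q_n'$ converge vaguely on $U$ to $g'(z)dx$ and $v'(z)dx$.

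Magnify $\nu_n$, $\mu$ and $\Gamma_n^\pm$ at $Q_n'$. Lengths are multiplied by $1/r_n'$, so the measure in (c) of Lemma 1 is exactly the magnification of $V_n$. A weight $1/n$ becomes $\epsilon^\beta$, and (b) holds with $f_0=f(x_0)$ by the choice of $r_n$. Conditions (a) and (d) are immediate. Lemma 1 gives
$$\gamma\le\beta\Big(g'(z)\prod v_i'(z)\Big)^{1/\beta}\Big/f(x_0)<\gamma,$$
a contradiction. ∎

For the upper bounds we fill the cube with small copies of the designs in (5), stretched according to a vector field. For continuous $v:I\to(0,\infty)^\beta$, let
$$\Psi(v)=\sup\Big\{\int_Iv\cdot\nabla F\,dx:F\in\mathscr M\cap C^1(I)\Big\}.$$

**LEMMA 3.** *Let $c$ be strictly positive and attainable, and suppose $g=f^\beta/\prod v_i$ has integral 1. Then $\limsup n^{1/\beta}w_n(\mu)\le\bar c\,\Psi(v)$. If $g=f$ and $c$ is attainable with equal weights, the same bound holds for $d_n(\mu)$.*

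**PROOF.** Put $\sigma_i=\bar cv_i/(c_if)$, so that $g\prod\sigma_i=1$, and fix $0<\eta<1$. We claim that for all large $N$ the cube has a partition into $N$ boxes of $g$-mass $1/N$, in which the sides $s_i$ of each box lie within a factor $1+\eta$ of $\sigma_i(x)N^{-1/\beta}$ for every $x$ in that box.

Call a box *integral* if its $g$-mass is a multiple of $1/N$. Fix a large $k$. Slicing perpendicular to each axis in turn, divide $I$ into $k^\beta$ integral boxes with sides $1/k+O(1/N)$. On each of these, $g$ and the $\sigma_i$ are constant up to factors as near 1 as we please.

Take one such box, with sides $l_i$ and containing a point $x$, and let $q_i=\lfloor l_iN^{1/\beta}/\sigma_i(x)\rfloor$. Cut it perpendicular to the first axis into $q_1$ integral slabs whose masses differ by at most $1/N$. Cut each slab in the same way into $q_2$ pieces perpendicular to the second axis, and continue through axis $\beta-1$. All these pieces have mass at least of order $N^{-1+1/\beta}$, so the rounding is negligible and the first $\beta-1$ sides are as required. Finally cut perpendicular to the last axis into boxes of mass $1/N$. The last side is as required because $g\prod\sigma_i=1$. This proves the claim.

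Fix one design from (5), with $M$ nodes and error term $\delta$. In each box $Q$ of the partition put an affine copy of it with total mass $\mu(Q)$, and call the sum $\nu$. Let $f_Q=\mu(Q)/|Q|$. For $F\in\mathscr M\cap C^1(I)$, the error contributed by $Q$ is at most
$$M^{-1/\beta}f_Q\Big(\sum_ic_is_i\int_Q\partial_iF+\delta|Q|\operatorname{osc}_QF\Big)+|Q|\operatorname{osc}_Qf\ \operatorname{osc}_QF.$$
Sum over $Q$ and use (4). As $N\to\infty$, uniformly in $F$,
$$(MN)^{1/\beta}\Big|\int F\,d(\nu-\mu)\Big|\le(1+\eta)\bar c\,\Psi(v)+C\delta+o(1),$$
where $C$ depends only on $f$, $v$ and $c$. The bound extends to all $F\in\mathscr M$, since one-sided mollifications bracket $F$ between smooth members of $\mathscr M$ which converge to it in $L^1(\mu)$.

In the second case of the lemma, every weight is $1/(MN)$. For general $n$, take $N=\lfloor n/M\rfloor$, add $n-MN$ arbitrary nodes of weight $1/n$, and rescale the other weights. This changes the discrepancy by at most $M/n=o(n^{-1/\beta})$. Now let $\delta$ and $\eta$ tend to zero. ∎

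Among the continuous fields $v:I\to(0,\infty)^\beta$, let $\mathscr V_1$ consist of those with $\prod v_i\ge f^{\beta-1}$, and $\mathscr V_2$ of those with $\int_If^\beta/\prod v_i\le1$.

**LEMMA 4.** *We have $\inf_{\mathscr V_1}\Psi\le\beta J(\mu)$ and $\inf_{\mathscr V_2}\Psi\le\beta K(\mu)$.*

**PROOF.** Let $\mathscr V$ be either set, and let $A=\inf_{\mathscr V}\Psi$. The set $\mathscr V$ is convex, because $(\prod v_i)^{1/\beta}$ is concave and $1/\prod v_i$ is convex. The weak closure of the vector measures $\nabla F\,dx$ on $I$, with $F\in\mathscr M\cap C^1(I)$, is convex and compact. For a separately continuous bilinear form on two convex sets, one of them compact, the infimum and supremum may be interchanged (Sion (1958)). Hence there is a weak limit $W$ of measures $\nabla F^{(j)}dx$ such that $\int v\cdot dW\ge A$ for all $v\in\mathscr V$.

We next smooth $W$. Let $k$ be a smooth probability density supported in the open cube, and put
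$$Tv(x)=\int v((1-\delta)x+\delta y)k(y)\,dy,\qquad G^{(j)}(z)=\int F^{(j)}\Big(\frac{z-\delta y}{1-\delta}\Big)k(y)\,dy,$$
where $F^{(j)}$ is extended by the nearest-point map. By Jensen's inequality and the uniform continuity of $\log f$, there is $\eta=\eta(\delta)$, tending to zero with $\delta$, such that $(1+\eta)Tv\in\mathscr V$ for every $v\in\mathscr V$. A change of variables gives
$$\int_Iv\cdot\nabla G^{(j)}\ge(1-\delta)^{\beta-1}\int_ITv\cdot\nabla F^{(j)}.$$
For fixed $\delta$, the derivatives of $G^{(j)}$ of each order are bounded uniformly in $j$. So a subsequence converges in $C^1(I)$ to some $G$. The function $H=(1-\delta)G+\delta\beta^{-1}\sum x_i$ lies in $\mathscr S$, has positive partial derivatives on all of $I$, and satisfies
$$\int_Iv\cdot\nabla H\ge(1-\delta)^\beta A/(1+\eta)\qquad\text{for all }v\in\mathscr V.$$

Take $v_i=h/\partial_iH$, so that the left side is $\beta\int h$. For $\mathscr V_1$, choose $h=(f^{\beta-1}\Pi H)^{1/\beta}$. For $\mathscr V_2$, choose $h=Z^{1/\beta}(f^\beta\Pi H)^{1/(\beta+1)}$, where $Z=\int(f^\beta\Pi H)^{1/(\beta+1)}$. These fields belong to the respective sets, and $\int h$ is at most $J(\mu)$ in the first case and $K(\mu)$ in the second. Let $\delta\to0$. ∎

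We can now prove Theorem 1. Decreasing $v$ does not increase $\Psi(v)$, so the constraints defining $\mathscr V_1$ and $\mathscr V_2$ may be taken to be equalities. Lemmas 3 and 4 then give both upper bounds.

For the lower bounds, take nearly optimal designs along a subsequence which realizes the lower limit and along which the node distributions converge. With equal weights, $\rho_n=\nu_n\to\mu$, so Lemma 2 applies with $g=f$ and gives $A\ge\gamma_\beta J(\mu)$. With free weights, $\int g\le1$, so Lemma 2 and (3) give $A\ge\gamma_\beta^*K(\mu)$. ∎

We turn to the values of the constants.

**THEOREM 2.** *In the plane, $\gamma_2=\gamma_2^*=5\sqrt3/9$. For every $\beta\ge2$,*
$$\frac\beta{\beta+1}(\beta!)^{1/\beta}\le\gamma_\beta^*\le\gamma_\beta\le\frac{\pi/\beta}{\sin(\pi/\beta)}(\beta!)^{1/\beta}.$$

**PROOF.** Put $\kappa_2=5\sqrt3/9$, which exceeds $2\sqrt2/3$, and put $\kappa_\beta=\frac\beta{\beta+1}(\beta!)^{1/\beta}$ for $\beta\ge3$. The lower bounds rest on a one-sided moment inequality.

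**LEMMA 5.** *Let $P$ be a set of $N$ points in a box $R$, including its least corner, and let $\xi\in(0,\infty)^\beta$. Then*
$$\int_R\min_{p\in P,\ p\le x}\xi\cdot(x-p)\,dx\ge\kappa_\beta|R|\Big(\frac{|R|\prod\xi_i}N\Big)^{1/\beta}.$$

**PROOF.** By scaling, take $\xi=\mathbf 1$. Write $\ell(x)=\sum x_i$, and let $d(x)$ be the integrand. For $t>0$, the integral of $(t-\ell)_+$ over the positive orthant is $t^{\beta+1}/(\beta+1)!$. Hence $\int_R(t-d)\le Nt^{\beta+1}/(\beta+1)!$. Choosing $t^\beta=\beta!|R|/N$ settles the case $\beta\ge3$.

Let $\beta=2$, and list $P$ as $p_1,\dots,p_N$ in nonincreasing order of $\ell$. The cells
$$C_j=\{x\in R:x\ge p_j,\ x\not\ge p_i\text{ for }i<j\}$$
partition $R$, and $d(x)=\ell(x-p_j)$ on $C_j$.

Consider the minimal elements of $\{p_1,\dots,p_{j-1}\}$. None is below $p_j$. Those incomparable with $p_j$ only shorten the rectangle $\{x\in R:x\ge p_j\}$. Each of those above $p_j$ removes a quadrant from it; let $e_j$ be their number. Up to a null set, $C_j-p_j$ is therefore a union of at most $k_j=e_j+1$ rectangles with least corner at the origin. A point counted in $e_j$ is never minimal again, so $\sum k_j\le2N$.

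We claim that a union $C$ of at most $k$ such rectangles satisfies
$$\int_C(t-\ell)\,dx\le\frac{t^3}6\Big(1-\frac1{(2k+1)^2}\Big).\tag{8}$$
In the coordinates $u=x_1-x_2$ and $s=x_1+x_2$, the set $C$ is a.e. equal to $\{|u|\le s\le h(u)\}$. Here $h(u)=|u|$ outside an interval containing 0, and on that interval $h$ has at most $2k$ linear pieces, of slopes $\pm1$. Thus
$$\int_C(t-\ell)\,dx=\frac14\int\big[(t-|u|)^2-(t-h)^2\big]du\le\frac{t^3}6-\frac14\int_{-t}^t(t-h)^2du,$$
since the integrand in the middle is nonpositive for $|u|>t$.

In the last integral, each of the at most $2k$ pieces contributes at least $l^3/12$, where $l$ is its length within $[-t,t]$. There remain two end intervals, possibly empty, on which $h=|u|$. One of length $l$ contributes $l^3/3=\frac12(2l)^3/12$. Apply Jensen's inequality with $2k$ weights equal to 1 and two weights equal to $\frac12$. It shows that the integral is at least $(2t)^3/(12(2k+1)^2)$, which proves (8).

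The right side of (8) is concave and increasing in $k$, and the $k_j$ have average at most 2. So $\int_R(t-d)\le4Nt^3/25$. Choosing $t^2=25|R|/(12N)$ gives the result. ∎

Now let $c$ be strictly positive and attainable, and put $\ell(x)=\sum x_i/c_i$. Let $P$ consist of the $M$ nodes of a design in (5), together with a regular grid containing $\mathbf 0$ and $\mathbf 1$ which has $o(M)$ points and mesh tending to zero. Define
$$F^-(x)=\max_{p\in P,\ p\le x}\ell(p),\qquad F^+(x)=\min_{p\in P,\ p\ge x}\ell(p).$$
These functions are nondecreasing, agree at the nodes, and converge uniformly to $\ell$ on $I$. Applying (5) to $F^\pm/\ell(\mathbf 1)$ gives
$$\int_I(F^+-F^-)\le(2\beta+o(1))M^{-1/\beta}.$$
By Lemma 5 and its reflection, the left side is at least $(2\kappa_\beta/\bar c-o(1))M^{-1/\beta}$. Hence $\gamma_\beta^*\ge\kappa_\beta$.

For the upper bounds, let $\Lambda$ be a sublattice of $Z^\beta$ of index $q$, and choose coset representatives with nonnegative coordinates. Let $C$ be the union of the unit cubes with these least corners, and let $\bar z$ be its centroid. Scale $\Lambda$ and $C$ by $\epsilon q^{-1/\beta}$, and give weight $\epsilon^\beta$ to each lattice point $p$ in $[-2,3]^\beta$. Let $\Gamma^+$ spread this weight uniformly over $p+C$, and let $\Gamma^-$ collect it uniformly from $p-C$. Both families of translates tile $U$ when $\epsilon$ is small. By periodicity, Lemma 1 applies with $f_0=g=1$ and $v=q^{-1/\beta}\bar z$. Thus
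$$\gamma_\beta\le q^{-1/\beta}\sum_i\bar z_i.\tag{9}$$
The lattice of the Example has $q=3$ and $\bar z=(\frac56,\frac56)$, so $\gamma_2\le5\sqrt3/9$.

For general $\beta$, let $q$ be prime. Choose $a\in(Z/q)^\beta$ and $b\in Z/q$ independently and uniformly. Let $Y$ be the least value of $\sum z_i$ over nonnegative integer solutions of $a\cdot z\equiv b\pmod q$. Then $Y<q$ when $a\ne0$.

For an integer $0\le r<q$, there are at least $r^\beta/\beta!$ nonnegative integer vectors with $\sum z_i\le r$. The corresponding events $\{a\cdot z\equiv b\}$ are pairwise independent and have probability $1/q$. The second moment inequality gives $P[Y>r]\le(1+r^\beta/(\beta!q))^{-1}$. Therefore
$$E[Y;\,a\ne0]\le1+\int_0^\infty\frac{dr}{1+r^\beta/(\beta!q)}=1+(\beta!q)^{1/\beta}\frac{\pi/\beta}{\sin(\pi/\beta)}.$$
For some $a\ne0$, the average of $Y$ over $b$ is at most $(1-q^{-\beta})^{-1}$ times this bound. Take $\Lambda=\{z:a\cdot z\equiv0\}$, with the minimizing solutions as representatives. Then $\sum\bar z_i$ is that average plus $\beta/2$. Letting $q\to\infty$ in (9) finishes the proof. ∎

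For the uniform distribution both functionals can be evaluated. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
$$j_\beta=\beta^{-1/2}\Big(\frac\beta{\beta-1}\Big)^{(\beta-1)/2}.$$

**THEOREM 3.** *For $\beta\ge2$, $J(\lambda)=j_\beta$ and $K(\lambda)=j_{\beta+1}^{1+1/\beta}$. In particular, on the unit square,*
$$\sqrt n\,d_n(\lambda)\to\frac{5\sqrt3}9\approx0.962,\qquad\sqrt n\,w_n(\lambda)\to\frac5{12^{3/4}}\approx0.776.$$
*Furthermore, for any $\beta\ge2$, if $\nu_n$ has $n$ nodes and $D(\nu_n,\lambda)/w_n(\lambda)\to1$, then the node distributions converge weakly to the law of $(\Phi(Z_1),\dots,\Phi(Z_\beta))$. Here the $Z_i$ are jointly normal with means 0, variances 1 and correlations $-1/\beta$.*

**PROOF.** Substitute $x_i=\Phi(u_i)$, and put $H(u)=F(x)$ and $\phi_\beta(u)=\prod\phi(u_i)$. Write $u=y+te$, where $e=\beta^{-1/2}\mathbf 1$ and $y\perp e$. Let $g$ be a positive probability density on the open cube, let $\psi$ be the corresponding density of $u$, and put $W=\phi_\beta\psi^{-1/\beta}$. Since $(\Pi H)^{1/\beta}\le\beta^{-1/2}\partial_tH$ and $0\le H\le1$,
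$$\int_I(\Pi F/g)^{1/\beta}dx=\int(\Pi H)^{1/\beta}W\,du\le\beta^{-1/2}\int_{e^\perp}\sup_tW(y+te)\,dy.\tag{10}$$

For $g=1$ we have $W=\phi_\beta^{1-1/\beta}$. The supremum is attained at $t=0$, and the right side of (10) is $j_\beta$. The functions $H=\Phi(t/\delta)$ approach equality as $\delta\to0$. So $J(\lambda)=j_\beta$.

Next let $g_*$ correspond to the density
$$\psi_*(u)\ \propto\ \Big(\phi\big(\textstyle\sum u_i\big)\phi_\beta(u)\Big)^{\beta/(\beta+1)}=(2\pi)^{-\beta/2}\exp\Big(-\dfrac{\beta|y|^2}{2(\beta+1)}-\dfrac{\beta t^2}2\Big).\tag{11}$$
Its covariance matrix is $(1+1/\beta)\mathrm{Id}-ee^T$, so it is the density of the vector $Z$ in the statement. For this choice $W$ does not depend on $t$. Hence equality holds in (10) for
$$F_*(x)=\Phi\Big(\sum_i\Phi^{-1}(x_i)\Big),$$
extended monotonically outside the open cube.

Moreover, $(\Pi F_*)^{1/(\beta+1)}dx$ equals the expression on the right of (11) times $du$. So $(\Pi F_*)^{1/(\beta+1)}$ is proportional to $g_*$, and equality holds in (3) as well. By (3) and (10), $F_*$ attains the supremum defining $K(\lambda)$. The right side of (11) has integral
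$$\beta^{-1/2}(1+1/\beta)^{(\beta-1)/2}=j_{\beta+1},$$
which gives the value of $K(\lambda)$. The planar limits follow from $j_2=1$ and $j_3=\sqrt3/2$.

Finally, let $\rho$ be a subsequential limit of the node distributions, with absolutely continuous part $g\,dx$. Theorem 1, Lemma 2 and (3) give
$$K(\lambda)\ge\int_I(\Pi F_*/g)^{1/\beta}\ge K(\lambda)\Big(\int_Ig\Big)^{-1/\beta}.$$
Thus $\int g=1$ and equality holds in (3). Hence $\rho=g_*\,dx$. ∎

By Theorems 2 and 3 and Stirling's formula, both limits in Theorem 1 for $\mu=\lambda$ are asymptotic to $\sqrt{\beta/e}$ as $\beta\to\infty$, where $e$ is now the base of the natural logarithm.

In the quadrature problem one may also choose each node after seeing the values of the integrand at the earlier nodes. Let $a_n(\mu)$ be the infimum of the worst-case error over $\mathscr M$ among all deterministic rules of this kind which use $n$ values. The estimate of $\int F\,d\mu$ may be any function of the observations.

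**THEOREM 4.** *If $\beta=2$ and (2) holds, then $a_n(\mu)/w_n(\mu)\to1$.*

**PROOF.** By (1), $a_n\le w_n$. Fix $F\in\mathscr S$, extended from $I$ by the nearest-point map. Run a rule on $F$, and let $P$ be the set of nodes it selects, projected onto $I$. On $I$ define
$$F^-(x)=\max_{p\in P,\ p\le x}F(p),\qquad F^+(x)=\min_{p\in P,\ p\ge x}F(p),$$
with values 0 and 1, respectively, if there is no such $p$. Extend them in the same way. They produce the same observations as $F$, so the worst-case error of the rule is at least $\frac12\int(F^+-F^-)\,d\mu$.

Fix finitely many disjoint closed squares $Q$ in the interior of $I$. For each one, let $n_Q$ be the number of points of $P$ in it, let $q$ be its least corner, and put
$$\xi_i=\min_Q\partial_iF,\qquad A_Q=\big(\xi_1\xi_2\min_Qf^2\big)^{1/3}|Q|.$$
If $x\in Q$ and $p\le x$, then $F(x)-F(p)\ge\xi\cdot(x-p\vee q)$. Also $F(x)\ge\xi\cdot(x-q)$. The point $p\vee q$ is either $p$ itself or lies on the left or bottom side of $Q$.

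Add $O(n^{3/4})$ points to those two sides, starting from $q$ and spaced $n^{-3/4}$ apart. Replacing a point on those sides by the nearest added point below it changes the bound by $O(n^{-3/4})$. Lemma 5 therefore gives
$$\int_Q(F-F^-)\,d\mu\ge\kappa_2A_Q^{3/2}\big(n_Q+O(n^{3/4})\big)^{-1/2}-O(n^{-3/4}).$$
Since $\sum n_Q\le n$, Hölder's inequality yields
$$\sqrt n\int(F-F^-)\,d\mu\ge\kappa_2\Big(\sum_QA_Q\Big)^{3/2}-o(1),$$
uniformly over rules. By reflection, the same bound holds for $F^+-F$. Taking the supremum over families of squares, and then over $F$, gives $\liminf\sqrt n\,a_n\ge\kappa_2K(\mu)$. By Theorems 1 and 2, the right side is the limit of $\sqrt n\,w_n$. ∎

For $\beta\ge3$ we have not determined $\gamma_\beta$ or $\gamma_\beta^*$ exactly. It remains open whether they are equal, whether lattices suffice to approach them, and whether Theorem 4 extends to these dimensions.
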